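\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bp}{\noindent\textbf{Proof.}\ }
\newcommand{\ep}{\hfill$\Box$\medskip}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Ucal}{\mathcal U}
\newcommand{\EE}{\mathbb E}
\newcommand{\xc}{\mathrm{xc}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\COR}{\mathrm{COR}}
\newcommand{\step}[1]{\paragraph{\underline{Step #1.}}}

\begin{document}
\title{Tractable Conflict Graphs for Spectrum Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine on which conflict graphs an optimal allocation of many radio channels can be computed and learnt efficiently. We first characterize the families of graphs whose allocation polytope has polynomially many facets, which answers a question of Lelarge, Proutiere and Talebi. We then allow auxiliary variables, and show that one parameter $w$, a variant of treewidth in which suitably attached cliques cost nothing, governs the problem on every graph. With $n$ links and $c\ge2n$ channels, the smallest linear description has size between $2^{w^{\Omega(1)}}$ and $3n(c+1)^{w+1}$. Regret $O(n\sqrt{cT\log(c+1)})$ is achievable in polynomial time when $w$ is bounded. Finally, we obtain an explicit dichotomy for every class defined by finitely many forbidden induced subgraphs: either $w$ is bounded, or list coloring is NP-complete on the class and efficient learning is impossible unless $\mathrm{NP}=\mathrm{RP}$.
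\end{abstract}

\section{Introduction}

Interference in a wireless network is commonly described by a conflict graph, in which adjacent links may not share a channel. Lelarge, Proutiere and Talebi \cite{lpt} treated the allocation of channels of unknown quality on such a graph as a linear bandit problem. Their \textsc{ColorBand} algorithms have small regret on general graphs. However, in each slot they project onto the convex hull of the feasible allocations, and so their running time depends on how this polytope can be described. When all links interfere, it is a bipartite matching polytope. For general graphs, optimizing over it is NP-hard. It is left open in \cite[Section 5.3]{lpt} whether graphs with few maximal cliques, such as interval, chordal or planar graphs, lead to polytopes with few constraints.

In this paper, we address the question behind that one: which conflict graphs are tractable? For general pairwise constraints, the answer to such questions is given by treewidth. Here it cannot be, since the complete graph has the largest treewidth and is easy. There are thus two sources of tractability, dynamic programming over small separators and bipartite matching inside cliques. We define a width $w(G)$ that combines them, and prove that there is no third source. As in \cite{lpt}, the number $c$ of channels is a parameter that may be large. Our contributions are as follows.
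\begin{itemize}
\item For the static allocation problem:\\
(a) The polytope has polynomially many facets if and only if the non-complete blocks of the graph have bounded order (Theorem \ref{th:facets}).\\
(b) For every graph, the logarithm of the size of the smallest extended formulation lies between $w(G)^{\Omega(1)}$ and $O((w(G)+1)\log(n+c))$ (Theorem \ref{th:width}). No complexity assumption is needed.\\
(c) On every class defined by finitely many forbidden induced subgraphs, the problem is either polynomial or NP-hard, and we list the obstructions (Theorem \ref{th:dich}). The same dichotomy holds for list coloring.
\item For the bandit problem: we implement a version of \textsc{ColorBand-1} in time $(n+c)^{O(w(G)+1)}$ per slot, up to logarithms of the horizon (Theorem \ref{th:regret}). Under standard assumptions, the width also determines when any policy can learn efficiently (Proposition \ref{pr:hard}).
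\end{itemize}

\noindent{\bf Related work.} The projection method of \cite{lpt} is developed further in \cite{combes}, and approximate allocations are learnt in \cite{zhou}. For $c\ge3$, clique constraints describe the polytope exactly when every block is complete \cite{dwh,chvatal}. The allocation problem contains list coloring, which is polynomial for bounded treewidth, and NP-complete on complete bipartite graphs \cite{js} and on unions of two overlapping cliques \cite{kutz}. The last result already suggests a negative answer to the question of \cite{lpt}. The closest classification is that of Golovach and Paulusma \cite{gp}, who settle list coloring for classes with two forbidden induced subgraphs. To our knowledge, the case of an arbitrary finite set was open. A fixed set of colors leads to different questions, see e.g.\ \cite{or}.

Our lower bounds start from the correlation polytope \cite{fmptw,kw}. Grid minors are used in \cite{aboulker,fmp} to obtain lower bounds in terms of treewidth for general pairwise interactions. Our decompositions have the form of those in \cite{jmst}, with cliques in place of bipartite graphs. Locating a grid in a prescribed highly connected part of a graph is an idea from \cite{rst}. Isolating a well-behaved block by a packing--covering theorem for paths follows the treatment of odd minors in \cite{ggrsv}. Theorem \ref{th:dich} uses the treewidth dichotomy of Lozin and Razgon \cite{lr}.

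\section{Models and Objectives}

\subsection{Network and interference model}

The conflict graph $G=(V,E)$ has $n$ vertices, called links, and maximum degree $\Delta$. An allocation is a matrix $M\in\{0,1\}^{n\times c}$ with $\sum_jM_{ij}\le1$ for all $i$, and $M_{ij}M_{i'j}=0$ for all $ii'\in E$ and $j\in[c]$. An idle link is said to use channel $0$. We denote by $\Mcal$ the set of allocations and by $P(G,c)$ its convex hull. This is the stable set polytope of the Cartesian product $G\,\Box\,K_c$.

For $U\subseteq V$, $N(U)$ is the set of vertices outside $U$ with a neighbor in $U$, and $N[U]=U\cup N(U)$. A set is connected if it is nonempty and induces a connected graph. Two disjoint sets are adjacent if an edge joins them. For blocks, minors and the treewidth $\tw$, see \cite{diestel}. An {\it ear} of a clique $K$ is a path with two distinct ends in $K$ and a nonempty interior disjoint from $K$. Disjoint ears share no vertex, ends included.

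\subsection{Rewards and regret}

In slot $t$, link $i$ earns $r_{ij}(t)\in[0,1]$ if it uses channel $j$. The rewards are arbitrary and fixed in advance. A policy $\pi$ knows $G$, selects $M(t)\in\Mcal$, and observes the rewards of the selected pairs (semi-bandit feedback). Writing $\bullet$ for the inner product, its regret is
$$
R^\pi(T)=\max_{M\in\Mcal}\sum_{t=1}^TM\bullet r(t)-\EE\sum_{t=1}^TM(t)\bullet r(t).
$$

\subsection{Objectives}

The static problem is to compute
\begin{equation}\label{ILP}
\max_{M\in\Mcal}M\bullet r .
\end{equation}
It contains {\it list coloring}, where each link must receive a channel from its list $L(i)$: take $r_{ij}=1$ if $j\in L(i)$, and $r_{ij}=0$ otherwise.

We study the number of facets of $P(G,c)$, the time needed to solve (\ref{ILP}) or to achieve small regret, and the extension complexity $\xc(P(G,c))$. The latter is the least number of inequalities in a linear system, with auxiliary variables and equations allowed, whose solution set projects onto $P(G,c)$. It does not increase on passing to a face or to an affine image. The correlation polytope $\COR(d)$ is the convex hull of the vectors $(z_iz_j)_{i\le j}$, $z\in\{0,1\}^d$. It satisfies $\xc(\COR(d))\ge1.5^d$ \cite{kw}.

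\section{Optimal Static Allocation}

The three theorems of this section are proved in the appendix.

\subsection{Number of constraints}

\begin{theorem}\label{th:facets}
On a family of graphs, the number of facets of $P(G,c)$ is bounded by a polynomial in $n$ and $c$ if and only if the non-complete blocks of these graphs have bounded order.
\end{theorem}

Removing a single edge from the complete graph therefore destroys its polynomial description. Yet (\ref{ILP}) remains easy on the resulting graph, since we may enumerate the channel of one end of the missing edge. Auxiliary variables are needed to capture such cases.

\subsection{Extended formulations}

A {\it decomposition} of $G$ is a rooted tree decomposition in which each bag is partitioned as $B_\tau=Z_\tau\cup Q_\tau$, where $Q_\tau$ is a possibly empty clique, and
\begin{equation}\label{eq:dec}
B_{\tau'}\cap B_\tau\subseteq Z_{\tau'},\qquad |B_{\tau'}\cap Q_\tau|\le1\qquad\hbox{for every child $\tau'$ of $\tau$.}
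\end{equation}
Its width is $\max_\tau|Z_\tau|$. The {\it width} $w(G)$ is the least width of a decomposition.

Complete graphs have width $0$, and $w(G)\le\tw(G)+1$. For a mixed example, partition a network into cells of mutually interfering links. Let $H$ be the graph induced by the links that interfere with another cell. Then $w(G)\le\tw(H)+1$, however large the cells are.

\begin{theorem}\label{th:width}
There are absolute constants $\delta,w_0>0$ such that the following holds for every graph $G$, with $w=w(G)$.
\begin{itemize}
\item[(a)] For all $c$, $\xc(P(G,c))\le3n(c+1)^{w+1}$. An extended formulation of $P(G,c)$ can be constructed from $G$ in time $(n+c)^{O(w+1)}$.
\item[(b)] If $w\ge w_0$ and $c\ge\min(2n,3\Delta^2)$, then $\COR(\lceil w^\delta\rceil)$ is an affine image of a face of $P(G,c)$. In particular,
$$
\xc(P(G,c))\ge1.5^{\,w^\delta}.
$$
\end{itemize}
\end{theorem}

Hence an arbitrary family of graphs has extended formulations of size quasi-polynomial in $n$ and $c$ if and only if its width is polylogarithmic in $n$.

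\subsection{A dichotomy}

For classes defined by finitely many forbidden induced subgraphs, there is no intermediate behavior. A {\it tripod} is a forest with at most three leaves in each component. We write $\vee$ for the complete join and $tH$ for $t$ disjoint copies of $H$. The following families are called {\it obstructions}. In the last three items, $t$ ranges over all positive integers.
\begin{itemize}
\item The tripods, and the line graphs of tripods (two families).
\item The graphs $K_{t,t}$; the graphs $K_t\vee tK_1$; the graphs $K_t\vee2K_t$; and the graphs $K_{2t}$ minus a perfect matching (four families).
\item For each fixed $\ell\ge1$, the graphs $E_{t,\ell}$, obtained from $K_{2t}$ by adding $t$ disjoint ears with $\ell$ interior vertices each.
\item For each fixed $\ell\ge1$, the graphs $\Pi_{t,\ell}$, consisting of two disjoint copies of $K_t$ joined by $t$ disjoint paths with $\ell$ edges each.
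\end{itemize}

\begin{theorem}\label{th:dich}
Let $\Ccal$ be a class defined by finitely many forbidden induced subgraphs.
\begin{itemize}
\item[(a)] If no obstruction is a subfamily of $\Ccal$, then $w$ is bounded on $\Ccal$. Thus $\xc(P(G,c))$ is polynomial on $\Ccal$, and (\ref{ILP}) and list coloring are solvable in polynomial time.
\item[(b)] Otherwise, list coloring is NP-complete on $\Ccal$, and $\xc(P(G,2n))\ge2^{n^{\Omega(1)}}$ for infinitely many $G\in\Ccal$.
\end{itemize}
\end{theorem}

The proof gives $\xc(P(G,2n))\ge2^{\Omega(\sqrt n)}$ for $G=K_t\vee2K_t$, an interval graph with only {\it two} maximal cliques. It also gives a bound $2^{n^{\Omega(1)}}$ for planar triangle-free graphs. So among the five families proposed in \cite{lpt} (chordal, complete, triangle-free, interval and planar graphs), only complete graphs have small descriptions, even with auxiliary variables.

\section{Bandit Problem}

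\subsection{Semi-bandit feedback: a lazy \textsc{ColorBand-1} algorithm}

We use a version of \textsc{ColorBand-1} that recomputes its iterate from the cumulative estimates, so that numerical errors do not accumulate. Add coordinates for channel $0$, with $r_{i0}=0$, and let $P\subset\mathbb R^{n(c+1)}$ be the resulting copy of $P(G,c)$. Set $\eta=\sqrt{\log(c+1)/((c+1)T)}$. In slot $t$, the algorithm proceeds as follows.
\begin{enumerate}
\item Let $x_t$ minimize $\eta\,x\bullet\sum_{s<t}\tilde r(s)+\sum_{ij}x_{ij}\log x_{ij}$ over $P$. Compute a positive rational $y_t\in P$ with $y_t\ge x_t/2$ and $\|y_t-x_t\|_1\le1/T$.
\item Select a random allocation $M(t)$ with mean $y_t$.
\item Form the loss estimates $\tilde r_{ij}(t)=M_{ij}(t)(1-r_{ij}(t))/y_{t,ij}$.
\end{enumerate}

\begin{theorem}\label{th:regret}
This algorithm has regret at most $2n\sqrt{(c+1)T\log(c+1)}+O(1)$, and can be run in time $(n+c)^{O(w(G)+1)}\,\mathrm{polylog}(T)$ per slot.
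\end{theorem}

\bp The regularizer takes values in $[-n\log(c+1),0]$ on $P$. The standard bound for the entropic regularized leader with nonnegative losses \cite[Chapters 28 and 30]{ls} gives, for every allocation $M$,
$$
\sum_{t=1}^T(x_t-M)\bullet\tilde r(t)\le\frac{n\log(c+1)}{\eta}+\frac\eta2\sum_{t=1}^T\sum_{ij}x_{t,ij}\tilde r_{ij}(t)^2 .
$$
Given the past, $\tilde r_{ij}(t)$ has mean $1-r_{ij}(t)$, and $x_{t,ij}\tilde r_{ij}(t)^2$ has mean at most $2$. Playing $y_t$ instead of $x_t$ costs at most $1$ in total. This proves the regret bound.

By Theorem \ref{th:width}(a), linear optimization over $P$ is a linear program of the stated size. With such an oracle, we can minimize a convex function to accuracy $\epsilon$ in time polynomial in the dimension and $\log(1/\epsilon)$, and write a rational point of $P$ as a convex combination of vertices \cite{gls}. By strong convexity, $x_t$ can thus be approximated to any accuracy $1/\mathrm{poly}(n,c,T)$. To obtain $y_t$, mix this approximation with a weight $1/(4nT)$ of the average of the allocations with at most one active link. All coordinates of that average are at least $1/(nc+1)$. Storing the estimates with $O(\log(ncT))$ bits changes the regret by $O(1)$. \ep

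\subsection{Limits of implementation}

Call a policy {\it efficient} on a family of graphs if it uses time $f(n,c)\,T^{O(1)}$ and has regret at most $f(n,c)\,T^{1-\epsilon}$, for some $\epsilon>0$ and some polynomial $f$. Call it {\it quasi-efficient} if this holds with $f$ quasi-polynomial.

\begin{proposition}\label{pr:hard}
(a) Assume $\mathrm{NP}\ne\mathrm{RP}$. A class defined by finitely many forbidden induced subgraphs admits an efficient policy if and only if its width is bounded.

(b) Assume that for some $\alpha>0$ and all large $d$, Max-Cut on $d$ vertices requires circuits of size $2^{d^\alpha}$. A family of graphs admits a quasi-efficient policy if and only if its width is polylogarithmic in $n$.
\end{proposition}

\bp Sufficiency follows from Theorem \ref{th:regret}. For necessity we use constant rewards, so the conclusion also applies to stationary radio conditions. Suppose every sub-optimal allocation loses at least $\gamma$ per slot, and $T^\epsilon\ge2f(n,c)/\gamma$. Then the policy plays an optimal allocation at least once with probability at least $1/2$. For list coloring $\gamma=1$, and (a) follows from Theorem \ref{th:dich}.

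For (b), take $c=2n$ and $d=\lceil w^\delta\rceil$. The face in Theorem \ref{th:width}(b) is spanned by the allocations that respect certain lists, and the map onto $\COR(d)$ keeps or complements some listed coordinates (Appendix \ref{app:enc}). On this face, the size of a cut in a given $d$-vertex graph is therefore $g\bullet M$ plus a constant. Here $g$ is integral, supported on the lists, and $\|g\|_1<W$ for an integer $W=O(d^2)$. Give reward $(W+g_{ij})/(2W)$ to the listed pairs and $0$ to the others. Optimal allocations lie on the face and yield maximum cuts, and $\gamma\ge1/(2W)$. Repeating the simulation and fixing its random bits gives circuits for Max-Cut of size quasi-polynomial in $n$. Hence $d$ is polylogarithmic in $n$. \ep

\section{Conclusion}

With many channels, the complexity of spectrum allocation on a conflict graph is governed by its width, and bipartite matching combined with dynamic programming accounts for all the tractable cases in the sense of Theorems \ref{th:width} and \ref{th:dich}. Two questions remain. The exponent $\delta$ comes from the grid-minor theorem and is far from $1$. Also, we do not classify graphs of unbounded degree when $c$ is fixed, a problem which for $c=1$ is that of the stable set polytope.

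\appendix

\section{Proof of Theorem \ref{th:facets}}

We use three facts on stable set polytopes.
\begin{itemize}
\item If two graphs are glued along a clique, the union of their linear descriptions describes the polytope of the resulting graph \cite{chvatal}.
\item If a graph arises from $K_m$, $m\ge3$, by replacing edges with paths of odd length, then the inequality bounding the sum of all coordinates by the stability number is a facet \cite{chvatal,wolsey}.
\item A facet for an induced subgraph extends to a facet for the whole graph, with the same coefficients on the subgraph \cite{nt}.
\end{itemize}

\step{1} Call the constraints $M_{ij}\ge0$ and $\sum_jM_{ij}\le1$ trivial. A nontrivial facet has nonnegative coefficients, since $P(G,c)$ is down-closed. It has at most $\deg(i)$ positive coefficients at each link $i$. Otherwise one of these channels would always be available to $i$, so $i$ would be active in every tight allocation and the facet would be $\sum_jM_{ij}\le1$. Thus a nontrivial facet involves at most $n^2$ channels, and it is a facet of the polytope restricted to these channels.

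It follows that a graph with at most $b$ vertices has $O_b(c^{b^2})$ facets. A complete graph has the facets of a bipartite matching polytope. A cut vertex $i$ of $G$ gives the separating clique $\{i\}\times[c]$ of $G\,\Box\,K_c$. So $P(G,c)$ is described by the constraints of its blocks, which proves sufficiency.

\step{2} Fix $f\ge2$, and let $B$ be a non-complete block that is large enough in terms of $f$. We will assign channels to the edges of a subgraph of $B$. Let $H$ be the subgraph of $G\,\Box\,K_c$ induced by the pairs $(i,j)$ such that $j$ is assigned to an edge at $i$.

Suppose first that a longest cycle $C$ of $B$ has length at least $2f$. Its vertex set is not a clique. Otherwise it would be a proper subset of $B$, and an ear of it would give a longer cycle. Choose non-adjacent vertices $a,a'$ at minimum distance along $C$, and let $b$ precede $a'$ on the shorter arc from $a$. Then $ab$ is an edge. Replacing this arc by $aba'$ gives a cycle of length at least $f+2$. Give one channel to both $ab$ and $ba'$, and a separate channel to each other edge of this cycle. Then $H$ is an odd cycle.

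Suppose now that all cycles of $B$ are shorter than $2f$. A large 2-connected graph without long cycles contains a subdivision of a large $K_{2,k}$ \cite[Section 9.4]{diestel}. So two vertices $u,u'$ are joined by $k$ internally disjoint paths with nonempty interiors. Since $B$ has no $K_{2f}$, Ramsey's theorem gives $f$ of these paths on which the neighbors of $u'$ are pairwise non-adjacent. Give one channel to their $f$ edges at $u'$, and a separate channel to each of their other edges. Then $H$ is $K_{f+1}$ with the edges at one vertex replaced by odd paths.

In both cases, for $c=2n^2$ we obtain a nontrivial facet involving between $f$ and $n^2$ channels. Permuting the channels yields at least $\binom{2n^2}{f}\ge n^f$ facets. As $f$ is arbitrary, no polynomial bound holds. \ep

\section{Proof of Theorem \ref{th:width}}

\subsection{Upper bound}

A {\it $k$-split} of a set $X\subseteq V$ is a pair of disjoint sets $(Z,Q)$, with $|Z|\le k$ and $Q$ a possibly empty clique, such that each component of $G-(Z\cup Q)$ has at most one neighbor in $Q$ and contains at most half of $X$.

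\begin{lemma}\label{lem:split}
Every set has a $w(G)$-split. If every set has a $k$-split, then a decomposition of width at most $3k+5$ exists and can be found in time $n^{O(k+1)}$.
\end{lemma}

\bp Every tree decomposition has a bag $B_\tau$ whose removal leaves at most half of $X$ in each component. The neighbors of a component lie in the intersection of $B_\tau$ with one adjacent bag. By (\ref{eq:dec}), $(Z_\tau,Q_\tau)$ is a split.

Conversely, we process nonempty sets $C$ with $|N(C)|\le2k+4$, starting from $C=V$. Pick $u\in C$ and a $k$-split $(Z,Q)$ of $X=N(C)$. Create a node with
$$
Z_\tau=X\cup\{u\}\cup(Z\cap C),\qquad Q_\tau=(Q\cap C)\setminus\{u\}.
$$
Its children are obtained by processing the components $C'$ of $G[C\setminus B_\tau]$. Each $C'$ lies in a component of $G-(Z\cup Q)$. So it has at most $k$ neighbors in $Z$, one in $Q$, and $|X|/2+1$ others, whence $|N(C')|\le2k+4$. The bag of the child meets $B_\tau$ in $N(C')$, so (\ref{eq:dec}) holds. There are at most $n$ nodes. To find a split, enumerate $Z$ and note that $Q$ has at most one vertex or is a block of $G-Z$. \ep

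Take a decomposition of width $w$. A node whose bag lies in its parent's bag can be removed, its children being attached to the parent, without violating (\ref{eq:dec}). We may thus assume that there are at most $n+1$ nodes. By (\ref{eq:dec}), the cliques $Q_\tau$ are disjoint.

For each node $\tau$ and each allocation $z$ of $G[Z_\tau]$, introduce nonnegative variables $y_{\tau z}$ and $y_{\tau zij}$, for $i\in Q_\tau$ and $0\le j\le c$. Impose
$$
\sum_zy_{\tau z}=1,\qquad\sum_{j=0}^cy_{\tau zij}=y_{\tau z},\qquad\sum_{i\in Q_\tau}y_{\tau zij}\le y_{\tau z}\quad(j\ge1),
$$
and $y_{\tau zij}=0$ if $z$ gives channel $j\ge1$ to a neighbor of $i$. The bipartite matching polytope is integral. So these constraints say exactly that, for some random allocation of $G[B_\tau]$, $y_{\tau z}$ is the probability of $z$, and $y_{\tau zij}$ is the probability that moreover $i$ uses $j$.

For a child $\tau'$ of $\tau$, condition (\ref{eq:dec}) makes the joint law on $B_\tau\cap B_{\tau'}$ a linear function of the variables of $\tau$, and also of those of $\tau'$. We require the two expressions to be equal. The local laws can then be glued by sampling from the root downwards. The result is an allocation of $G$, since every edge lies in a bag. Conversely, every random allocation of $G$ gives a solution. Hence the system projects onto $P(G,c)$. It has at most
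$$
(c+1)^{w+1}\sum_\tau(1+|Q_\tau|)\le3n(c+1)^{w+1}
$$
inequalities. For the algorithmic claim, run the procedure of Lemma \ref{lem:split} with $k=0,1,\ldots$ until it succeeds. This proves (a).

\subsection{Encoding formulas}\label{app:enc}

Call a CNF formula {\it simple} if each clause has one to three literals and each variable occurs in exactly three clauses, once positively and twice negatively. It is planar if its variable--clause incidence graph is planar.

Every 3-CNF formula $\psi$ can be turned in polynomial time into a planar simple formula $\phi$, such that the satisfying assignments of $\psi$ are obtained from those of $\phi$ by dropping and complementing coordinates. This is the reduction of \cite{lich,djpsy}. We duplicate the clauses, remove crossings by Lichtenstein's gadget, replace each variable by a cycle of implications with one copy per occurrence, and complement copies where needed. If planarity is not required, the size grows only linearly. The vertices of $\COR(d)$ are the solutions of $z_{ij}=z_{ii}\wedge z_{jj}$ for $i<j$, which is a 3-CNF formula of size $O(d^2)$.

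A {\it model} of a simple formula in $G$ consists of disjoint connected sets $S_C$, one per clause, and disjoint induced paths $a_\xi b_\xi a'_\xi$, one per variable. We require that $b_\xi$ lie in the set of the clause containing $\xi$, and that $a_\xi,a'_\xi$ lie in the respective sets of the two clauses containing $\neg\xi$. All other edges of $G$ are unrestricted.

\begin{lemma}\label{lem:lists}
Let $G$ contain a model of $\phi$, let $S=\bigcup_CS_C$, and let $c\ge\min(2n,3\Delta^2)$. There are lists $L(i)\subseteq[c]$ for $i\in S$, and channels $\gamma_\xi\in L(b_\xi)$, such that $M\mapsto(M_{b_\xi\gamma_\xi})_\xi$ maps the list colorings of $G[S]$ onto the satisfying assignments of $\phi$.
\end{lemma}

\bp Choose a spanning tree of each $S_C$. Each tree edge has its own channel, listed at its two ends only. Each variable $\xi$ has its own channel $\gamma_\xi$, listed at $a_\xi,b_\xi,a'_\xi$ only. This uses at most $2n$ channels.

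In a list coloring, each of the $|S_C|-1$ tree channels of $S_C$ is used at most once. So some vertex of $S_C$ uses a channel $\gamma_\xi$. If it is $b_\xi$, then $\xi$ is true. If it is $a_\xi$ or $a'_\xi$, then $b_\xi$ cannot use $\gamma_\xi$ and $\xi$ is false. Either way $C$ is satisfied.

Conversely, take a satisfying assignment, and give $\gamma_\xi$ to $b_\xi$ for every true $\xi$. Root each tree at the vertex of a true literal, and give the root the channel of that variable. Every remaining vertex takes the channel of the tree edge leading towards the root. There is no conflict, because $a_\xi$ and $a'_\xi$ are not adjacent.

Finally, two channels may be identified if the sets on which they are listed are disjoint and non-adjacent. Each such set has at most $3\Delta$ vertices in its closed neighborhood, and each list has at most $\Delta$ channels. A greedy identification therefore leaves at most $3\Delta^2$ channels. \ep

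The equations $\sum_{j\in L(i)}M_{ij}=1$, $i\in S$, define a face of $P(G,c)$. By Lemma \ref{lem:lists}, it projects onto the convex hull of the satisfying assignments of $\phi$. So (b) follows from the next statement.

\begin{proposition}\label{pr:model}
There is a polynomial $F$ such that every graph with $w(G)>F(v)$ contains a model of every planar simple formula with $v$ variables.
\end{proposition}

A {\it fork} is an induced path $aba'$ together with three disjoint connected sets, its {\it legs}, containing $a$, $b$ and $a'$ respectively. The middle leg is the one containing $b$. A {\it $v$-hub} is a set of $v$ forks whose $3v$ legs are pairwise disjoint and pairwise adjacent. A $v$-hub yields a model of every simple formula with $v$ variables: assign a fork to each variable, and let $S_C$ be the union of the legs corresponding to the literals of $C$.

\begin{lemma}\label{lem:fork}
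Let $B,S_1,S_2,S_3$ be disjoint connected sets, with $S_3$ adjacent to $B$. Let $R$ be a path from $S_1$ to $S_2$, with a nonempty interior contained in $B$, in which any three consecutive vertices induce a path. Then $S_1,S_2,S_3$ can be extended inside $B$ to the legs of a fork, with $S_3$ in the middle leg.
\end{lemma}

\bp Follow a path in $B$ from a neighbor of $S_3$ until it first meets $R$, at $b$. Add this path to $S_3$, and the two parts of $R-b$ to $S_1$ and $S_2$. The induced path consists of $b$ and its neighbors on $R$. \ep

\subsection{Sets without a split}\label{app:heavy}

In this subsection, $2\le p\le k$ are integers and $X$ is a set with no $k$-split. Taking $Q=\emptyset$, we see that whenever $|Z|\le k$, some component of $G-Z$ contains more than half of $X$.

A set $U$ is {\it light} if it is connected, $|N(U)|<p$, and it contains at most half of $X$. A {\it bundle} is a family of at least $2p$ disjoint connected sets such that, whenever $|Z|<p$, all members avoiding $Z$ lie in one component of $G-Z$. The bundle is {\it heavy} if this component always contains more than half of $X$. Equivalently, no member of the bundle lies in a light set.

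We use two kinds of bundles. One is a clique with at least $2p$ vertices, viewed as a family of singletons. The other is the family of rows of a grid minor of order at least $2p$, where a row is the union of its branch sets. This is a bundle because some column avoids $Z$.

\begin{lemma}\label{lem:light}
There is a family $\Ucal$ of disjoint, pairwise non-adjacent light sets such that every bundle that is not heavy has a member inside a set of $\Ucal$. The graph $G'$ obtained by contracting each set of $\Ucal$ to a vertex satisfies $\tw(G')+1>k/p$.
\end{lemma}

\bp The family of all light sets has the stated covering property. Among the families of light sets with this property, choose one minimizing $\sum_U|U|$. Suppose two of its sets $U_1,U_2$ intersect or are adjacent. Then $U_1'=U_1\setminus N[U_2]$ and $U_2'=U_2\setminus N[U_1]$ are proper subsets of $U_1$ and $U_2$. We have
$$
N(U_1')\subseteq(N(U_1)\setminus U_2)\cup(N(U_2)\cap U_1),
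$$
and symmetrically for $U_2'$. Hence $|N(U_1')|+|N(U_2')|\le|N(U_1)|+|N(U_2)|<2p$, and we may assume $|N(U_1')|<p$. Replace $U_1$ by the components of $G[U_1']$, which are light. A bundle with a member in $U_1$ also has a member $R$ avoiding $N(U_1)\cup N(U_2)$, and then $R\subseteq U_1$. Being connected, $R$ lies in $U_2$ or in a component of $G[U_1']$. The covering property is preserved, contradicting minimality.

Suppose $\tw(G')+1\le k/p$. Weight each vertex of $G'$ by the number of elements of $X$ it represents. Some set $Z'$ of at most $k/p$ vertices leaves components of weight at most $|X|/2$. Replace each contracted set $U$ in $Z'$ by $N(U)$, to obtain $Z\subseteq V$ with $|Z|\le k$. A component of $G-Z$ is one of these light sets, or maps into a component of $G'-Z'$. So none contains more than half of $X$, a contradiction. \ep

\begin{lemma}\label{lem:ears}
Suppose that a heavy clique exists, and let $K$ be a largest one.
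\begin{itemize}
\item[(a)] No set of at most $p-2$ vertices meets all ears of $K$.
\item[(b)] If $p\ge10v$ and $K$ has $10v$ disjoint ears, then $G$ has a $v$-hub in which every leg meets $K$, and is a single vertex or a subpath of one of these ears.
\end{itemize}
\end{lemma}

\bp (a) Let $Z$ be such a set. A component $C$ of $G-(Z\cup K)$ has at most one neighbor in $K\setminus Z$, so $|N(C)|<p$. Since $K$ is heavy and $C$ is a component of $G-N(C)$ disjoint from $K$, $C$ contains at most half of $X$. Thus $(Z,K\setminus Z)$ is a $k$-split, a contradiction.

(b) On each ear $e$, let $u_e$ be an end and $a_e$ the next vertex. Let $A$ be the set of the $a_e$, and take a maximal family of disjoint non-adjacent pairs in $K\cup A$. If it has fewer than $5v$ pairs, deleting their vertices leaves a clique larger than $K$. This clique shares at least $p$ vertices with $K$, so it is heavy, a contradiction. There are therefore at least $5v$ pairs, each meeting $A$.

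The support of a pair consists of its two vertices and the ears of those that belong to $A$. Two supports meet only if a vertex of one pair is an end of an ear of the other. So each support meets at most four others, and we can select $v$ pairs with disjoint supports. These supports contain at most $4v$ vertices of $K$. Give each selected pair its own vertex $x\in K$ outside all of them.

If the pair contains a vertex $a_e$ not adjacent to $x$, use the induced path $a_eu_ex$, with legs $e-u_e$, $\{u_e\}$ and $\{x\}$. Otherwise the pair and $x$ form an induced path with middle vertex $x$. In that case the leg of a vertex of $K$ is the vertex itself, and the leg of a vertex $a_e$ is $\{a_e,u_e\}$. These legs are disjoint, as $u_e$ is adjacent to $a_e$ and so is not in the pair. All legs meet $K$, so they are pairwise adjacent. \ep

We combine (a) with Gallai's theorem \cite{gallai} on paths with both ends in a given set, applied after deleting the edges inside $K$. It states that if $K$ does not have $m$ disjoint ears, then some set of at most $2m-2$ vertices meets all its ears.

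\subsection{Proof of Proposition \ref{pr:model}}

Let $\phi$ be a planar simple formula with $v$ variables. Its incidence graph has a subdivision in an $s\times s$ grid with $s=O(v)$ \cite{valiant}. Refine this grid by a constant factor and rotate the three edges around each variable. We may then assume that the edge of the positive occurrence leaves northwards, and the other two leave westwards and eastwards.

By \cite{cc}, there is a polynomial $g$ such that treewidth at least $g(q)$ forces a $q\times q$ grid minor. Set
$$
p=20v,\qquad m=2p+4v,\qquad q=2ms,\qquad k=p\,(g(q)+1).
$$
Assume $w(G)>3k+5$. By Lemma \ref{lem:split}, some set $X$ has no $k$-split. We suppose that $G$ has no model of $\phi$, and hence no $v$-hub, and derive a contradiction in four steps.

\step{1} We find a heavy grid. The graph $G'$ of Lemma \ref{lem:light} has a $q\times q$ grid minor, which we lift to $G$. Each set of $\Ucal$ meets at most one branch set, so it contains no row. The rows therefore form a heavy bundle.

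\step{2} We find a clique minor. Cut the grid into $s\times s$ tiles of side $2m$. In a given tile, denote the branch sets by $B_{x,y}$, with $x$ increasing eastwards and $y$ northwards. A position $(x,y)$ with $1<x<2m$ and $y\le m$ is {\it open} if $B_{x-1,y}$ and $B_{x+1,y}$ are not adjacent in $G$.

Suppose $(x,y)$ is open. Let $S_1,S_2,S_3$ be the unions of the branch sets of the tile lying due west, due east and due north of $B=B_{x,y}$. A shortest path from $B_{x-1,y}$ to $B_{x+1,y}$ with interior in $B$ is induced and has a nonempty interior. Lemma \ref{lem:fork} gives a fork in the tile whose middle leg reaches the north side and whose other legs reach the west and east sides.

If every tile had an open position, we could draw $\phi$ on the grid of tiles and place such a fork in the tile of each variable. Let $S_C$ consist of the tile of $C$, the tiles interior to the edges at $C$, and the legs at which these edges arrive. This would be a model of $\phi$.

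So some tile has no open position. In this tile, define for $i\in[m]$
$$
B_i=\bigcup_{x\ \mathrm{odd}}B_{x,i}\ \cup\ \bigcup_{y=1}^{2m}B_{2i,y}.
$$
These sets are disjoint, connected and pairwise adjacent. Each meets $2m$ rows of the grid. If $|Z|<p$ and $B_i$ avoids $Z$, then $B_i$ meets a row avoiding $Z$. Hence the $B_i$ form a heavy bundle.

\step{3} We find a heavy clique. Start with $I=[m]$. Choose connected, pairwise adjacent sets $B_i'\subseteq B_i$, $i\in I$, of minimum total size. Suppose some $B_i'$ has more than one vertex. Then it has two distinct vertices $u,u'$, each of which can be removed without disconnecting it. By minimality, there is $j\in I\setminus\{i\}$ such that $u$ is the only vertex of $B_i'$ with a neighbor in $B_j'$. Likewise there is $j'$ for $u'$, and $j'\ne j$.

Extend a shortest $u$--$u'$ path in $B_i'$ by a neighbor of $u$ in $B_j'$ and a neighbor of $u'$ in $B_{j'}'$. Any three consecutive vertices of the extended path induce a path. Take a fourth index $l\in I$, and apply Lemma \ref{lem:fork} to $B_i'$ and the {\it original} sets $B_j,B_{j'},B_l$. Record the resulting fork, remove $i,j,j',l$ from $I$, and repeat.

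The recorded legs are disjoint. Each contains an original set, so they are pairwise adjacent. Since there is no $v$-hub, the process stops after fewer than $v$ rounds, and all remaining $B_i'$ are then singletons. They form a clique with at least $m-4v=2p$ vertices, lying in distinct sets $B_i$. If $|Z|<p$, one of these sets avoids $Z$. By Step 2, the clique is heavy.

\step{4} Let $K$ be a largest heavy clique. By Lemma \ref{lem:ears}(b), it does not have $10v$ disjoint ears. By Gallai's theorem, at most $20v-2=p-2$ vertices meet all its ears. This contradicts Lemma \ref{lem:ears}(a). Proposition \ref{pr:model} follows with $F(v)$ any polynomial upper bound on $3k+5$, and Theorem \ref{th:width} is proved. \ep

\section{Proof of Theorem \ref{th:dich}}

Let $h$ be the largest order of a forbidden graph. A graph belongs to $\Ccal$ as soon as all its induced subgraphs with at most $h$ vertices do.

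\step{1} We prove (b). By Appendix \ref{app:enc}, it suffices to construct in polynomial time, for each planar simple formula $\phi$, a graph of $\Ccal$ with a model of $\phi$.

Let $H$ be the incidence graph of $\phi$ with every edge subdivided $h+1$ times. If $\Ccal$ contains all tripods, it contains $H$. To obtain a model, let $S_C$ consist of the vertex $C$, the interiors of the subdivided edges at $C$, and the variables occurring positively in $C$.

If $\Ccal$ contains all line graphs of tripods, it contains the line graph of $H$. First let $S_C$ consist of all edges of $H$ on the subdivided edges at $C$. At each variable, let $b,a'$ be the first edges towards its two negative occurrences, and let $a$ be the edge following $b$. Move $b$ to the set of the positive occurrence. The paths $aba'$ are induced in the line graph and complete a model.

Each of the other obstructions has a $v$-hub for some $t=O(v)$.
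\begin{itemize}
\item In $K_{t,t}$, the legs are edges of a perfect matching. We take $b$ on one side and $a,a'$ on the other.
\item In $K_t\vee tK_1$, $K_t\vee2K_t$ and $K_{2t}$ minus a perfect matching, there are $v$ disjoint non-adjacent pairs $a,a'$ completely joined to a clique of $3v$ further vertices. Use the legs $\{a,x\},\{b\},\{a',x'\}$, with $x,b,x'$ in this clique.
\item In $E_{t,\ell}$ and $\Pi_{t,\ell}$, a defining clique has $v$ disjoint ears and $v$ spare vertices with no neighbor in their interiors. Use the forks $a_eu_ex$ from the proof of Lemma \ref{lem:ears}.
\end{itemize}
This proves (b). Hubs do not require planarity, so these families even encode $\COR(d)$ with $n=O(d^2)$. This gives the bound $2^{\Omega(\sqrt n)}$ stated after the theorem.

From now on, no obstruction is a subfamily of $\Ccal$.

\step{2} We show that for every $L$ there is $v$ such that no graph of $\Ccal$ has a $v$-hub whose legs have at most $L$ vertices and all meet one clique.

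Suppose otherwise, and number the vertices within each fork. By Ramsey's theorem and the pigeonhole principle, a single pattern of the following kind occurs in $\Ccal$ with arbitrarily many forks. All forks are identical as numbered graphs, including their legs, their induced path and their positions in the common clique. For distinct forks $e,e'$, adjacency between vertex $i$ of $e$ and vertex $j$ of $e'$ depends only on $i$, $j$ and whether $e<e'$.

Let $A_i$ be the set of vertices numbered $i$, ordered by fork. It is a clique or a stable set. Write $i\approx j$ if an edge between different forks joins $A_i$ to $A_j$. Let $i\approx j$ with $i\ne j$, and say these edges are present for $e<e'$. We claim that $A_i\cup A_j$ is a clique.
\begin{itemize}
\item The first half of $A_i$ is completely joined to the second half of $A_j$. As large $K_{t,t}$ and $K_t\vee tK_1$ are excluded, $A_i$ and $A_j$ are cliques.
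\item The edges are also present for $e>e'$. Otherwise the first and last thirds of $A_i$ and the middle third of $A_j$ induce a large $K_t\vee2K_t$.
\item They are present for $e=e'$. Otherwise $A_i\cup A_j$ induces a large complete graph minus a perfect matching.
\end{itemize}
Moreover, $i\approx j\approx l$ implies $i\approx l$. For distinct indices, three different thirds of $A_i,A_j,A_l$ would otherwise induce a large $K_t\vee2K_t$. So $\approx$ is an equivalence relation on the positions $i$ for which $A_i$ is a clique, and no other position has an edge to another fork.

Let $\Gamma$ be the class containing the positions of the common clique. Within one fork, $\Gamma$ is a clique that meets all three legs and misses a vertex of the induced path. That vertex reaches $\Gamma$ through its own leg, and also through the leg of a neighbor on the path. Hence $\Gamma$ has an ear inside the fork. A shortest such ear has no chord except the edge between its ends.

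If $A_i$ is stable for all interior positions $i$ of this ear, its copies in $t$ forks induce $E_{t,\ell}$. Otherwise, cut the ear at the first interior position $i$ for which $A_i$ is a clique. As $i\notin\Gamma$, the copies of this initial segment induce $\Pi_{t,\ell}$. In both cases $\ell$ is fixed and $t$ is arbitrary, a contradiction.

\step{3} We derive two further properties of $\Ccal$. The $t$-{\it sun} is $K_t$ with a pendant path of $t$ new vertices at each vertex. Any $h$ vertices of $E_{t,h+1}$ induce a graph that is also an induced subgraph of a sun. If $\Ccal$ contained all suns, it would thus contain an obstruction. Fix $t$ such that the $t$-sun is not in $\Ccal$.

Next, $\Ccal$ excludes a complete bipartite graph, a tripod and the line graph of a tripod. By \cite{lr}, graphs excluding three such graphs and a complete graph as induced subgraphs have bounded treewidth. So there is a function $f$ such that every graph of $\Ccal$ with treewidth at least $f(m)$ has a clique of order $m$.

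\step{4} We bound the width. Let $L=2t+2$, take $v$ from Step 2, and set
$$
p=10vL+2t,\qquad k=p\,(f(3p)+1).
$$
Suppose that in some $G\in\Ccal$, a set $X$ has no $k$-split. We use the notation of Appendix \ref{app:heavy}.

In each $U\in\Ucal$, fix a root. For each vertex of $N(U)$, keep an induced path in $U$ from the root to a neighbor of that vertex. Delete the rest of $U$, except the root. The resulting induced subgraph of $G$ has $G'$ as a minor, so it has a clique of order $3p$. A clique of this subgraph that meets $U$ has at most two vertices on each kept path and its other vertices in $N(U)$, hence fewer than $3p$ vertices. Our clique therefore avoids all sets of $\Ucal$, and is heavy.

Let $K$ be a largest heavy clique of $G$. Call an ear of $K$ short if it has at most $L$ vertices. By Lemma \ref{lem:ears}(b) and Step 2, a maximal family of disjoint short ears has fewer than $10v$ members. Its vertex set $Z_1$ has size less than $10vL$ and meets every short ear.

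Suppose $t$ disjoint ears avoid $Z_1$. Shorten them so that none has a chord other than the edge between its ends. Each still has more than $L$ vertices. Keep the first $t+1$ vertices of each. An edge between two of these segments, other than an edge of $K$, would create a short ear avoiding $Z_1$. So the segments induce the $t$-sun, which is impossible.

By Gallai's theorem in $G-Z_1$, at most $2t-2$ further vertices meet all remaining ears. In total, at most $p-2$ vertices meet all ears of $K$, contradicting Lemma \ref{lem:ears}(a). Hence every set has a $k$-split, and $w(G)\le3k+5$ by Lemma \ref{lem:split}. The rest of (a) follows from Theorem \ref{th:width}(a). \ep

\end{document}
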